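\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\Cov}{Cov}

\title{A Short Proof of the Gaussian Approximation in Frequency Band Analysis of Functional Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bagchi and Bruce detect the frequency bands of a nonstationary functional time series with a multitaper scan statistic. Their main theorem approximates this statistic, under the null hypothesis, by a sum of squared norms of Gaussian processes. We give a short proof, based on the observation that the theorem is a law of large numbers over time blocks. It uses no central limit theorem and no tightness criterion. The theorem is false as printed: its covariance formula must be corrected and its dependence conditions completed. We prove the corrected theorem for the whole original range of tuning parameters, and show by examples that none of the corrections can be omitted. A central limit theorem, uniform over blocks, follows from the same estimates.
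\end{abstract}

\noindent\textbf{MSC 2020 subject classifications:} 62M15, 62G20.\\
\textbf{Keywords:} cumulants, frequency bands, functional time series, local stationarity, multitaper estimation.

\section{Introduction}

Many signals, such as electroencephalograms recorded across the scalp, are naturally treated as sequences of random functions. Their power spectra change over time and are usually summarized within a few frequency bands. To choose these bands from the data, one has to decide whether the evolution of the spectrum is the same at all frequencies of a given interval.

Bruce, Tang, Hall and Krafty \cite{BTHK} addressed this question for scalar series. Spectral theory for stationary functional series was developed by Panaretos and Tavakoli \cite{PT}, and for locally stationary ones by van Delft and Eichler \cite{vDE} and Aue and van Delft \cite{AvD}. In the latter setting, Bagchi and Bruce \cite{BB} proposed a scan statistic $Q$ computed from $B$ time blocks and $K$ tapers. Their main result, Theorem 3.1, represents $Q$ under the null hypothesis as $K^{-1}\sum_{b\le B}(\|\G_b\|^2+o_p(1))$, with Gaussian processes $\G_b$. Their proof, the only one we know, computes cumulants of all orders of the tapered Fourier transforms. It obtains a central limit theorem at fixed $B$ from a case analysis of partitions and taper indices, transfers it to the demeaned estimator, and concludes with the delta method and a tightness criterion.

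Our starting point is that $B\to\infty$. Both $KQ/B$ and $B^{-1}\sum_b\|\G_b\|^2$ are therefore averages of many nearly uncorrelated terms, and it suffices to match their means and bound their variances. We do this in the time domain, after summing over the tapers. The estimator is then a single quadratic form, and its moments follow from elementary bounds on the weights. The only result we quote, beyond basic analysis and probability, is the formula for cumulants of products.

The statement printed in \cite{BB} cannot be proved, because it fails for Gaussian white noise. We correct its covariance formula, add conditions on traces, and state one cumulant condition in the form in which it is actually used. Each change is supported by a counterexample. The trace conditions are automatic for finite-dimensional projections of the data, and no condition on $T$, $B$ or $K$ is added.

The tools have clear precedents. Sundararajan and Bruce \cite{SB} use a mean and variance calculation to find the limit of a different band statistic for Gaussian vector series. Van Delft \cite{vD} treats spectral estimators of stationary functional series as quadratic forms, through martingale approximation. Reduction to finitely many coordinates under a trace condition is used in \cite{PT}. Bounding a cumulant along a spanning tree is a standard device; see F\'eray \cite{Fer} and the survey \cite{DJS}, and see \cite{ALS} for graph bounds on cumulants of quadratic forms.

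Section 2 describes the model. Section 3 defines the statistic and states the results. Section 4 gives the counterexamples, which play no role in the proofs, and Section 5 discusses the scope of the results. All proofs are in the Appendix.

\section{Locally Stationary Functional Time Series and Their Spectra}

\subsection{Notation and Cumulants}

Let $H=L^2([0,1],\mathbb R)$, with orthonormal basis $(\phi_i)$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of complex $L^2$ kernels and of $\ell^2$ arrays. Put $(x\otimes y)(\tau,\sigma)=x(\tau)y(\sigma)$ and $e(\alpha)=\exp(2\pi\mathrm i\alpha)$. The trace of a kernel is that of its integral operator. A kernel $z$ is Hermitian if $z(\sigma,\tau)=\overline{z(\tau,\sigma)}$. Constants $C$, and all $O$ and $o$ terms, are uniform over blocks and frequencies. For kernels they refer to the $L^2$ norm.

We use the product formula of Leonov and Shiryaev \cite[Theorem 2.3.2]{Bri}. For random variables with finite moments of order $2m$,
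\begin{equation}\label{prod}
\cum(\xi_{11}\xi_{12},\dots,\xi_{m1}\xi_{m2})=\sum_\nu\prod_{V\in\nu}\cum(\xi_{ij}:(i,j)\in V).
\end{equation}
The sum is over the partitions $\nu$ of $\{1,\dots,m\}\times\{1,2\}$ whose graph is connected. This graph has the cells of $\nu$ as vertices, and its $i$th edge joins the cells containing $(i,1)$ and $(i,2)$. For centered real variables, the case $m=2$ reads
\begin{equation}\label{prod2}
\Cov(\xi\eta,\xi'\eta')=\E(\xi\xi')\E(\eta\eta')+\E(\xi\eta')\E(\eta\xi')+\cum(\xi,\eta,\xi',\eta').
\end{equation}

\subsection{The Time-Varying Power Spectrum}

Let $X_t=X_{t,T}$, $1\le t\le T$, be a centered locally stationary array in $H$. This means that there are centered strictly stationary processes $(X^{(u)}_t)_{t\in\mathbb Z}$, $u\in[0,1]$, and a number $\rho>0$ with
\begin{equation}\label{ls}
\|X_t-X_t^{(u)}\|\le\big(|t/T-u|+1/T\big)P^{(u)}_{t,T},\qquad \sup_{t,T,u}\E|P^{(u)}_{t,T}|^\rho<\infty.
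\end{equation}
Write $c_{st}=\E(X_s\otimes X_t)$ and $r_u(h)=\E(X_h^{(u)}\otimes X_0^{(u)})$. The power spectrum and its demeaned version are
\begin{equation}\label{spec}
f_{u,\omega}=\sum_{h\in\mathbb Z}r_u(h)e(-\omega h),\qquad g_{u,\omega}=f_{u,\omega}-\int_0^1f_{v,\omega}\,dv .
\end{equation}

\begin{assumption}\label{Acum}
For each $k\ge2$ there is a function $\kappa_k\ge0$ on $\mathbb Z^{k-1}$, independent of $T$, with $\sum_h(1+|h_j|)\kappa_k(h)<\infty$ for each $j$. With $\kappa=\kappa_k(t_1-t_k,\dots,t_{k-1}-t_k)$, the cumulant kernels satisfy
\begin{itemize}
\item[(i)] $\|\cum(X'_{t_1},\dots,X'_{t_{k-1}},X_{t_k}-X_{t_k}^{(t_k/T)})\|\le\kappa/T$, where each $X'_t$ is $X_t$ or $X_t^{(t/T)}$;
\item[(ii)] $\|\cum(X^{(u_1)}_{t_1},\dots,X^{(u_{k-1})}_{t_{k-1}},X^{(u)}_{t_k}-X^{(v)}_{t_k})\|\le|u-v|\kappa$;
\item[(iii)] $\|\cum(X^{(u)}_{t_1},\dots,X^{(u)}_{t_k})\|\le\kappa$.
\end{itemize}
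\end{assumption}

This is Assumption 2.1 of \cite{BB} without its part (iv). There (i) is printed with $X'_t=X_t$ only. It serves to replace all the arguments of a cumulant by their stationary approximations (see the proof of Lemma A.1 in \cite{BB}, and Lemma S2.1 in the supplement to \cite{AvD}), and this requires the mixed form above.

In $\cum(X_{t_1},\dots,X_{t_k})$, replace the arguments one at a time by $X_{t_j}^{(t_j/T)}$, and then one at a time by $X_{t_j}^{(t_k/T)}$. By (i) and (ii), the total change has norm at most $T^{-1}\sum_j(1+|t_j-t_k|)\kappa_k((t_i-t_j)_{i\ne j})$. Together with (ii) and (iii), this gives summable functions $\beta_k\ge\kappa_k$, independent of $T$, such that
\begin{gather}
\|\cum(X_{t_1},\dots,X_{t_k})\|\le\beta_k(t_1-t_k,\dots,t_{k-1}-t_k),\label{sum}\\
\|c_{st}-r_{t/T}(s-t)\|\le\beta_2(s-t)/T,\qquad\|r_u(h)-r_v(h)\|\le|u-v|\beta_2(h).\label{loc}
\end{gather}
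In particular, $f$ and $g$ are bounded, continuous, and Lipschitz in $u$ uniformly in $\omega$.

The mean of the scan statistic involves cumulant kernels on diagonals, which $L^2$ norms do not control. The next assumption, absent from \cite{BB}, supplies this control.

\begin{assumption}\label{Atr}
\mbox{}
\begin{itemize}
\item[(a)] $|\tr c_{st}|\le\gamma(s-t)$ for a summable $\gamma$ independent of $T$, and the trace of the series in \eqref{spec} can be taken term by term.
\item[(b)] $\sup_{t,T}\E\|X_t\|^4<\infty$, and
\[
\sup_{s,T}\sum_{t,s',t'}\Big|\iint\cum\big(X_s(\tau),X_t(\sigma),X_{s'}(\tau),X_{t'}(\sigma)\big)\,d\tau\,d\sigma\Big|<\infty .
\]
\end{itemize}
\end{assumption}

By \eqref{sum}, Assumption \ref{Atr} follows from Assumption \ref{Acum} for every finite-dimensional projection of the data. It also follows if the cumulant kernels are continuous and Assumption \ref{Acum} holds in the supremum norm.

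By \eqref{ls}, $X_t-X_t^{(u)}\to0$ in probability, uniformly, as $|t/T-u|+1/T\to0$. Fatou's lemma and (b) give $\sup_u\E\|X_0^{(u)}\|^4<\infty$, so the convergence also holds in mean square. Hence, for fixed $h$,
\begin{equation}\label{trloc}
\tr c_{t+h,t}-\tr r_u(h)=\E\langle X_{t+h},X_t\rangle-\E\langle X^{(u)}_{t+h},X^{(u)}_t\rangle\to0
\end{equation}
in the same uniform sense. Thus $\tr r_u(h)$ is continuous in $u$ and bounded in modulus by $\gamma(h)$. By (a), $\tr f_{u,\omega}$ is continuous in $(u,\omega)$.

\section{Frequency Band Analysis}

\subsection{The Scan Statistic and Its Gaussian Counterpart}

Divide $\{1,\dots,T\}$ into consecutive blocks $I_1,\dots,I_B$ of length $N=T/B$, and let $u_b=(b-\frac12)/B$. The sine tapers \cite{RS}
\[
v_b^k(t)=\sqrt{\frac2{N+1}}\,\sin\frac{\pi k(t-(b-1)N)}{N+1}\,\one\{t\in I_b\},\qquad k=1,\dots,K,
\]
are orthonormal in $\ell^2(\mathbb Z)$. The multitaper estimator is the average of the $K$ tapered periodograms, that is,
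\begin{equation}\label{fhat}
\widehat f_{b,\omega}=\frac1K\sum_{s,t}p^b_{st}\,e(-\omega(s-t))\,X_s\otimes X_t,\qquad p^b_{st}=\sum_{k=1}^Kv_b^k(s)v_b^k(t).
\end{equation}

Fix $0<\omega_0<\omega_0+\delta<1/2$. Let $\lambda_0=\omega_0+\delta$, and let $\lambda_1,\dots,\lambda_L$ be the multiples of $1/N$ in $[\omega_0,\omega_0+\delta)$. With weights $w_0=1$ and $w_1=\dots=w_L=-1/L$, the scan statistic is
\[
Q=\sum_{b=1}^Bq(D_b),\qquad D_b=S_b-\frac1B\sum_{l=1}^BS_l,\qquad S_b=\sum_{j=0}^Lw_j\widehat f_{b,\lambda_j}.
\]
Here $q(z)$ is either $\|z\|^2$ or $\iint z^2$. The two are identified in \cite{BB}, but they differ for complex kernels. Our results hold for both.

Let $W_{b,j}$ be independent centered Gaussian Hermitian kernels with
\[
\E\big[W_{b,j}(\tau,\sigma)\overline{W_{b,j}(\tau',\sigma')}\big]=f_{u_b,\lambda_j}(\tau,\tau')\overline{f_{u_b,\lambda_j}(\sigma,\sigma')}.
\]
They exist in $L^2([0,1]^2)$ because $f_{u_b,\lambda_j}$ is nonnegative definite with finite trace. Indeed, if $(\alpha_i,\psi_i)$ are its eigenpairs, take $\sum_{i,k}\sqrt{\alpha_i\alpha_k}\,\zeta_{ik}\,\psi_i\otimes\overline{\psi_k}$, where $(\zeta_{ik})$ is a centered Hermitian Gaussian array with orthonormal entries. Put
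\[
W_b=\sum_{j=0}^Lw_jW_{b,j},\qquad\G_b=W_b-\frac1B\sum_{l=1}^BW_l .
\]
The covariance of $\G_b(\tau,\sigma)$ and $\G_{b'}(\tau',\sigma')$ is then
\begin{equation}\label{covG}
\sum_{l=1}^B\Big(\one\{l=b\}-\frac1B\Big)\Big(\one\{l=b'\}-\frac1B\Big)\sum_{i,j=0}^Lw_iw_jF(u_l,\lambda_i,\lambda_j),
\end{equation}
where
\begin{equation}\label{F}
F(u,\omega,\lambda)=\one\{\omega=\lambda\}\,f_{u,\omega}(\tau,\tau')\overline{f_{u,\omega}(\sigma,\sigma')}.
\end{equation}
Formula \eqref{covG} is (A.7)--(A.8) of \cite{BB}, except that those displays use
\begin{equation}\label{Fold}
f_{u,\omega}(\tau,\tau')f_{u,\lambda}(\sigma,\sigma')+f_{u,\omega}(\tau,\sigma')f_{u,\lambda}(\tau',\sigma)
\end{equation}
in place of \eqref{F}. Up to the conjugation, \eqref{F} is the covariance given in the statement of their Lemma A.2.

\subsection{Asymptotic Properties}

\begin{assumption}\label{Arate}
As $T\to\infty$, we have $B\to\infty$, $K\to\infty$ and $\theta:=K/N\to0$.
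\end{assumption}

This is Assumption 3.1 of \cite{BB} without the condition $T/K^2\to\infty$. The null hypothesis is
\[
H_0:\quad g_{u,\omega}=g_u^{(0)}\ \text{ for all $u$ and all $\omega$ in a neighborhood of }[\omega_0,\omega_0+\delta].
\]
In \cite{BB} it is stated on the closed interval, under the standing assumption (2.7) that $g$ is a step function of $\omega$. Since $g$ is continuous, their hypotheses imply $H_0$.

\begin{thm}\label{main}
Under $H_0$ and Assumptions \ref{Acum}, \ref{Atr} and \ref{Arate}, for any joint realization of the data and the $\G_b$,
\[
Q=\frac1K\sum_{b=1}^B\big(q(\G_b)+R_T\big),\qquad\E|R_T|\to0 .
\]
For $q=\|\cdot\|^2$, both $KQ/B$ and $B^{-1}\sum_b\|\G_b\|^2$ converge in mean to $\int_0^1(\tr f_{u,\omega_0+\delta})^2\,du$.
\end{thm}

This is the corrected form of Theorem 3.1 of \cite{BB}, with a remainder that is $o_p(1)$ uniformly in $b$. The proof uses cumulants of the data only up to order eight. The Gaussian approximation of individual blocks is not needed for it, but follows from the same estimates.

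\begin{cor}\label{clt}
Under the same conditions, for every fixed $m$ and every bounded Lipschitz function $\Phi$ of $m$ kernels,
\[
\max_{b_1,\dots,b_m}\big|\E\Phi(\sqrt KD_{b_1},\dots,\sqrt KD_{b_m})-\E\Phi(\G_{b_1},\dots,\G_{b_m})\big|\to0 .
\]
\end{cor}

The next result describes the statistic when $H_0$ may fail.

\begin{thm}\label{alt}
Under Assumptions \ref{Acum}, \ref{Atr} and \ref{Arate},
\[
\frac QB\to\int_0^1q\Big(g_{u,\omega_0+\delta}-\frac1\delta\int_{\omega_0}^{\omega_0+\delta}g_{u,\omega}\,d\omega\Big)du\qquad\text{in mean.}
\]
\end{thm}

\begin{remark}
Theorem 3.2 of \cite{BB} concerns a jump of $g$ from $g^{(1)}$ to $g^{(2)}$ at a frequency $\omega^*$. Assumption \ref{Acum} forces the jump to be zero, so that statement reduces to the null case. Theorem \ref{alt} covers the alternatives that the assumptions allow. Formally inserting a step function in its limit gives the constant $((\omega^*-\omega_0)/\delta)^2\int_0^1q(g^{(1)}_u-g^{(2)}_u)\,du$ of \cite{BB}.
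\end{remark}

\section{Necessity of the Corrections}

In all four examples $g=0$, and we take $q=\|\cdot\|^2$. Scalar series are regarded as series of constant functions.

\begin{example}[The covariance]
Let the $X_t$ be independent standard normal scalars. Then $f\equiv1$, so \eqref{Fold} equals $2$ at all pairs of frequencies. Since $\sum_jw_j=0$, the printed covariance gives $\G_b=0$, and the printed theorem gives $KQ/B\to0$. By Theorem \ref{main}, the limit is $1$.
\end{example}

\begin{example}[Assumption \ref{Atr}(a)]
Let $X_t=\sum_j\xi^{(j)}_t\phi_j$, where the $\xi^{(j)}$ are independent stationary Gaussian sequences with autocovariances
\[
(jn_j)^{-1}(1-|h|/n_j)_+\cos(2\pi\lambda_0h),\qquad n_j=\lceil\log^2(j+1)\rceil .
\]
Then $\E\|X_t\|^2<\infty$ and $\|r_u(h)\|^2\le\sum_{n_j>|h|}j^{-2}=O(\exp(-\sqrt{|h|}))$. So Assumptions \ref{Acum} and \ref{Atr}(b) hold. The spectral density of $\xi^{(j)}$ at $\lambda_0$ is at least $1/(2j)$, whence $\tr f_{u,\lambda_0}=\infty$ and the $\G_b$ do not exist in $L^2$. Projecting the data decreases $Q$, so Theorem \ref{main}, applied to the first $n$ coordinates for each $n$, shows that $KQ/B\to\infty$ in probability.
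\end{example}

The other two examples use the limits
\begin{equation}\label{lag1}
\sum_jw_j\cos(2\pi\lambda_j)\to\mu<0,\qquad\frac1K\sum_{t\text{ odd}}p^b_{t+1,t}\to\frac12,\qquad\frac1K\sum_{t\text{ even}}p^b_{t+1,t}\to\frac12 .
\end{equation}
The first holds because $\cos(2\pi\omega)$ decreases on $(0,1/2)$. The others follow from the identity $2p^b_{t+1,t}=p^b_{tt}+p^b_{t+1,t+1}-\sum_k(v^k_b(t+1)-v^k_b(t))^2$ and the bound \eqref{taper} below.

\begin{example}[Assumption \ref{Atr}(b)]
Let $m_n=2^{10n}$ and $X_t=\sum_{n\ge1}2^{-n}U_t^{(n)}$, with independent components
\[
U_t^{(n)}=\cos(2\pi(\Lambda t+\Psi))\,\phi_J .
\]
Here $\Lambda$, $\Psi$ and $J$ are independent, $\Lambda$ and $\Psi$ are uniform on $[0,1]$, and $J$ is uniform on a set of $2^{m_n}$ indices. These sets are disjoint for different $n$. At each time step the triple is drawn afresh with probability $1/m_n$. Then $X$ is bounded, stationary and serially uncorrelated, so Assumption \ref{Atr}(a) holds.

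Given the redrawing times, every moment kernel of $U^{(n)}$ has norm at most $2^{-m_n/2}$, because independent copies of $J$ coincide with probability $2^{-m_n}$. A redrawing makes past and future independent. Hence a $k$th cumulant kernel of $U^{(n)}$ has norm at most $C_k2^{-m_n/2}(1-1/m_n)^d$, where $d$ is the largest gap between its consecutive times. Summing over $n$ gives Assumption \ref{Acum}.

Take $N=m_n$ and $K=2^{5n}$. With probability at least $1/3$, the $n$th triple is constant on $I_1$. On that event, the contrast $S_1$ computed from $U^{(n)}$ equals $\chi\,\phi_J\otimes\phi_J$ for a scalar $\chi$, and the conditional mean of $\chi\cos(2\pi\Lambda)$ tends to $\mu/2$ by \eqref{lag1}. For $X$ itself we thus have $K\E\|S_1\|^2\ge c\,16^{-n}K\to\infty$ for some $c>0$, while $\E S_1=0$. For fixed $n$, the ergodic theorem gives $Q/B\to\E\|S_1\|^2$ as $B\to\infty$. So $KQ/B\to\infty$ in probability if $B$ grows fast enough with $n$, which the rate conditions of \cite{BB} allow.
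\end{example}

\begin{example}[The mixed form of Assumption \ref{Acum}(i)]
Let $X_t^{(u)}=\varepsilon_t$ be independent random signs. Obtain $X_{t,T}$ by setting to zero, independently with probability $T^{-1/8}$, each pair $(\varepsilon_{2i-1},\varepsilon_{2i})$ with equal entries and $2i\le T/2$. Then \eqref{ls} holds with $\rho=1/8$, and so do (ii), (iii) and Assumption \ref{Atr}. Reversing the signs of the erased pairs preserves the joint law, fixes $X$ and negates $X-\varepsilon$. So the cumulants in the printed form of (i) vanish.

Take $N=B$ even and $K\asymp T^{1/3}$. In the first half of the sample $\E(X_{2i-1}X_{2i})=-T^{-1/8}/2$, so \eqref{lag1} gives $|\E D_b|\sim|\mu|T^{-1/8}/4$. The pairs are independent and bounded, so $D_b$ has variance $O(1/K)$ by \eqref{prod2}. As $KT^{-1/4}\to\infty$, again $KQ/B\to\infty$ in probability.
\end{example}

\section{Discussion}

The approximation of \cite{BB} is a first-order statement: the scan statistic and its Gaussian counterpart obey the same law of large numbers. This is why a variance bound proves it. For the same reason, neither the printed theorem nor Theorem \ref{main} compares the fluctuations of the two averages about their common limit. Such a comparison would be needed to establish the level of a test that uses quantiles of $\sum_b\|\G_b\|^2$, and we make no claim about that level. As in the original theorem, $\omega_0$ and $\delta$ are fixed throughout.

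\appendix
\section{Technical Details}

Assumptions \ref{Acum}, \ref{Atr} and \ref{Arate} are in force, and $3\le K\le N$.

\subsection{Properties of the Multitaper Estimator}

By \eqref{fhat}, the centered estimator is the Hermitian kernel
\[
Z_{b,\omega}:=\sqrt K(\widehat f_{b,\omega}-\E\widehat f_{b,\omega})=\sum_{s,t}a^{b,\omega}_{st}(X_s\otimes X_t-c_{st}),\qquad a^{b,\omega}_{st}=\frac{p^b_{st}\,e(-\omega(s-t))}{\sqrt K}.
\]
The array $a^{b,\omega}$ is supported on $I_b^2$ and has norm $1$ in $\ell^2(\mathbb Z^2)$. Its transpose is $a^{b,-\omega}$. The sine in $v^k_b$ vanishes at both integers adjacent to $I_b$, so for all $t\in\mathbb Z$,
\begin{equation}\label{taper}
|v_b^k(t)|\le\sqrt{2/N},\qquad|v_b^k(t+1)-v_b^k(t)|\le\pi\theta\sqrt{2/N}.
\end{equation}

\begin{lemma}\label{weights}
For all real $\omega$ and $\lambda$, the array $a=a^{b,\omega}$ satisfies
\begin{itemize}
\item[(a)] $|a_{st}|\le2\sqrt K/N$ and $\sum_t|a_{st}|\le CK^{-1/2}\log K$;
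\item[(b)] $\|a_{\cdot+h,\cdot+k}-e(-\omega(h-k))\,a\|\le C(|h|+|k|)\theta$ for all integers $h,k$;
\item[(c)] $|e(\omega)-e(\lambda)|\,|\langle a^{b,\omega},a^{b,\lambda}\rangle|\le C\theta$.
\end{itemize}
\end{lemma}

\begin{proof}
By translation, take $b=1$.

(a) By \eqref{taper}, $|p_{st}|\le2\theta$. For $s,t\in I_1$,
\[
p_{st}=\frac1{N+1}\sum_{k=1}^K\Big(\cos\frac{\pi k(s-t)}{N+1}-\cos\frac{\pi k(s+t)}{N+1}\Big).
\]
Both $s-t$ and $s+t$ are at distance at least $|s-t|$ from $2(N+1)\mathbb Z$. The bound $|\sum_{k\le K}\cos kx|\le1/|\sin(x/2)|$ therefore gives $|p_{st}|\le2/|s-t|$. Finally, $\sum_{|h|<N}\min(\theta,1/|h|)\le C\log K$.

(b) By orthonormality and \eqref{taper}, $\|p_{\cdot+1,\cdot}-p\|^2=\sum_k\|v^k(\cdot+1)-v^k\|^2\le CK\theta^2$. Use the symmetry of $p$ and the triangle inequality.

(c) Shifting the first index of both arrays preserves their inner product. By (b), it also multiplies the inner product by $e(\lambda-\omega)$, up to an error $O(\theta)$.
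\end{proof}

\begin{lemma}\label{second}
Let $\omega,\lambda\in[\omega_0,\omega_0+\delta]$, and write $a=a^{b,\omega}$, $a'=a^{b',\lambda}$ and $f=f_{u_b,\omega}$. Then
\begin{align}
\E\big[Z_{b,\omega}(\tau,\sigma)\overline{Z_{b',\lambda}(\tau',\sigma')}\big]&=\langle a,a'\rangle f(\tau,\tau')\overline{f(\sigma,\sigma')}+o(1)\quad\text{in }L^2([0,1]^4),\label{cov}\\
\E\langle Z_{b,\omega},Z_{b',\lambda}\rangle&=\langle a,a'\rangle(\tr f)^2+o(1).\label{covtr}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{prod2}, the left side of \eqref{cov} is
\[
\sum_{s,t,s',t'}a_{st}\overline{a'_{s't'}}\Big[c_{ss'}(\tau,\tau')c_{tt'}(\sigma,\sigma')+c_{st'}(\tau,\sigma')c_{ts'}(\sigma,\tau')+\cum\big(X_s(\tau),X_t(\sigma),X_{s'}(\tau'),X_{t'}(\sigma')\big)\Big].
\]
By Lemma \ref{weights}(a) and \eqref{sum}, the third term contributes $O(N\cdot K/N^2)=O(\theta)$. The first contributes
\[
\sum_{h,k}\ \sum_{s,t}a_{s+h,t+k}\overline{a'_{st}}\,c_{s+h,s}(\tau,\tau')c_{t+k,t}(\sigma,\sigma').
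\]
By the Cauchy--Schwarz inequality, the inner sum has norm at most $\beta_2(h)\beta_2(k)$. This bound is summable, so we may treat each $(h,k)$ separately. Only $s+h,t+k\in I_b$ contribute. Hence, by \eqref{loc} and Lemma \ref{weights}(b), the inner sum is
\[
\langle a,a'\rangle\,e(-\omega h)r_{u_b}(h)(\tau,\tau')\,e(\omega k)r_{u_b}(k)(\sigma,\sigma')+o(1).
\]
Summing over $h$ and $k$ gives the right side of \eqref{cov}. The second term is handled in the same way after exchanging $s'$ and $t'$, which replaces $a'$ by $a^{b',-\lambda}$. It is $o(1)$, since $\omega+\lambda$ stays away from the integers and so $\langle a,a^{b',-\lambda}\rangle=O(\theta)$ by Lemma \ref{weights}(c).

For \eqref{covtr}, the bracket is replaced by its integral over $\tau'=\tau$, $\sigma'=\sigma$, and the same three estimates apply. The third term is controlled by Assumption \ref{Atr}(b). The first becomes $\tr c_{ss'}\tr c_{tt'}$, for which we use $\gamma$ and \eqref{trloc} in place of $\beta_2$ and \eqref{loc}. The second becomes $\iint c_{st'}(\tau,\sigma)c_{ts'}(\sigma,\tau)$, which is still bilinear in the two kernels and bounded by the product of their norms.
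\end{proof}

\begin{lemma}\label{higher}
Let $m\ge2$, and let $\zeta_1,\dots,\zeta_m$ be variables of the form $\langle Z_{b,\omega},\phi_i\otimes\phi_j\rangle$, each with its own $b,\omega,i,j$. Then
\[
|\cum(\zeta_1,\dots,\zeta_m)|\le C_mK^{1-m/2}(\log K)^{m-1}.
\]
\end{lemma}

\begin{proof}
Expand by multilinearity and \eqref{prod}, and fix a partition, with $n$ cells. Since the data are centered, we may assume that each cell has at least two elements, so $n\le m$. The contribution of the partition is a sum over $2m$ times. Each of the $m$ edges of its graph carries a weight $a_{st}$, and each cell carries a cumulant, which we bound by \eqref{sum}.

Choose a spanning tree. Bound the weights of the other $m-n+1\ge1$ edges by $2\sqrt K/N$. From one of these edges, keep the restriction that its first time lies in a given block, and root the tree at the cell containing that time.

Now remove non-root leaves one at a time. At a leaf, summing over all its times except the one on its tree edge gives a factor at most $C_m$. Summing over that last time gives at most $CK^{-1/2}\log K$, by Lemma \ref{weights}(a). The root gives at most $C_mN$. The contribution of the partition is thus at most
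\[
C_mN\Big(\frac{\sqrt K}N\Big)^{m-n+1}\Big(\frac{\log K}{\sqrt K}\Big)^{n-1}=C_mK^{1-m/2}\theta^{m-n}(\log K)^{n-1}.\qedhere
\]
\end{proof}

Under Assumption \ref{Arate}, the bias of $\widehat f_{b,\omega}$ need not be $o(K^{-1/2})$. The next lemma shows that it cancels in $D_b$.

\begin{lemma}\label{bias}
Under $H_0$, $\|\E D_b\|=O(1/N)$.
\end{lemma}

\begin{proof}
By \eqref{loc} and $|p^b_{st}|\le2K/N$,
\begin{equation}\label{mean}
\E\widehat f_{b,\omega}=\frac1K\sum_{s,t}p^b_{st}\,e(-\omega(s-t))\,r_{t/T}(s-t)+O(1/T).
\end{equation}
By Fourier inversion, the main term is
\[
\frac1K\sum_{k=1}^K\int_0^1\Big(\sum_sv_b^k(s)e((\lambda-\omega)s)\Big)\Big(\sum_tv_b^k(t)e((\omega-\lambda)t)f_{t/T,\lambda}\Big)d\lambda .
\]
Write $f_{u,\lambda}=\int_0^1f_{v,\lambda}\,dv+g_u^{(0)}+\Delta_{u,\lambda}$. The contribution of the first summand does not depend on $b$. That of the second is $K^{-1}\sum_tp^b_{tt}g^{(0)}_{t/T}$, which does not depend on $\omega$. Both cancel in $D_b$.

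By $H_0$, there is $\eta>0$ such that $\Delta_{u,\lambda}=0$ whenever $\omega\in[\omega_0,\omega_0+\delta]$ and $\lambda-\omega$ is within $\eta$ of an integer. Consider the remaining $\lambda$. On its block, $v_b^k$ is a combination of two exponentials with coefficients $O(N^{-1/2})$ and frequencies of modulus at most $\theta/2$. Once $\theta\le\eta$, summing geometric series shows that all partial sums of $v_b^k(t)e(\pm(\lambda-\omega)t)$ are $O(N^{-1/2})$. Since $\Delta$ is bounded and Lipschitz in $u$, summation by parts gives the same bound with the factor $\Delta_{t/T,\lambda}$ inserted. So $\Delta$ contributes $O(1/N)$.
\end{proof}

\subsection{Proofs of the Results in Section 3}

\subsubsection*{Proof of Theorem \ref{main}}

\emph{Second moments.} Put $Y_b=\sum_jw_jZ_{b,\lambda_j}$, so that
\[
\sqrt KD_b=Y_b-\frac1B\sum_lY_l+\sqrt K\,\E D_b .
\]
The pairs $i\ne j$ with $|\lambda_i-\lambda_j|\le\sqrt\theta$ have total weight $\sum|w_iw_j|=O(\sqrt\theta)$. For the other pairs $i\ne j$, Lemma \ref{weights}(c) gives $\langle a^{b,\lambda_i},a^{b,\lambda_j}\rangle=O(\sqrt\theta)$. Arrays from different blocks are orthogonal. Lemma \ref{second} therefore yields
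\begin{equation}\label{match}
\E(Y_b\otimes\overline{Y_{b'}})=\E(W_b\otimes\overline{W_{b'}})+o(1),\qquad\E\langle Y_b,Y_{b'}\rangle=\E\langle W_b,W_{b'}\rangle+o(1).
\end{equation}
The $W_b$ are independent and centered, and $\E\|W_b\|^2=\sum_jw_j^2(\tr f_{u_b,\lambda_j})^2\le C$. Hence $B^{-1}\sum_lW_l$ and $B^{-1}\sum_lY_l$ tend to zero in mean square. Also $\sqrt K\,\E D_b\to0$, by Lemma \ref{bias}. So $\sqrt KD_b-Y_b$ and $\G_b-W_b$ tend to zero in mean square, uniformly in $b$.

\emph{Truncation.} Let $\Pi_n$ be the orthogonal projection onto the span of $\phi_i\otimes\phi_j$, $i,j\le n$. The continuous functions $\tr\Pi_nf_{u,\omega}$ increase to the continuous function $\tr f_{u,\omega}$, uniformly by Dini's theorem. Thus there are numbers $\epsilon_n\to0$, independent of $b$ and $T$, with
\[
\E\|W_b-\Pi_nW_b\|^2=\sum_jw_j^2\big[(\tr f_{u_b,\lambda_j})^2-(\tr\Pi_nf_{u_b,\lambda_j})^2\big]\le\epsilon_n .
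\]
For fixed $n$, \eqref{match} gives $\E\|Y_b-\Pi_nY_b\|^2=\E\|Y_b\|^2-\E\|\Pi_nY_b\|^2\le\epsilon_n+o(1)$. Consequently
\begin{equation}\label{trunc}
\E\|\sqrt KD_b-\Pi_nY_b\|^2+\E\|\G_b-\Pi_nW_b\|^2\le2\epsilon_n+o(1).
\end{equation}

\emph{Law of large numbers.} The real coordinates of a Hermitian kernel $z$ are the real and imaginary parts of $z_{ij}=\langle z,\phi_i\otimes\phi_j\rangle$. They are linear combinations of $z_{ij}$ and $z_{ji}$, so \eqref{match} and Lemma \ref{higher} apply to them. Let $\xi_b$ and $\eta_b$ be two fixed real coordinates of $Y_b$. By \eqref{prod2},
\[
\Cov(\xi_b\eta_b,\xi_{b'}\eta_{b'})=\E(\xi_b\xi_{b'})\E(\eta_b\eta_{b'})+\E(\xi_b\eta_{b'})\E(\eta_b\xi_{b'})+\cum(\xi_b,\eta_b,\xi_{b'},\eta_{b'}).
\]
The cumulant is $o(1)$ by Lemma \ref{higher} with $m=4$, since $\sum_j|w_j|=2$. By \eqref{match}, the other terms are $O(1)$ if $b=b'$ and $o(1)$ otherwise. So the variance of $B^{-1}\sum_b\xi_b\eta_b$ tends to zero.

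Now $q(\Pi_nY_b)$ is a fixed linear combination of such products, and its mean is $\E q(\Pi_nW_b)+o(1)$ by \eqref{match}. Therefore
\[
\frac1B\sum_b\big[q(\Pi_nY_b)-\E q(\Pi_nW_b)\big]\to0\quad\text{in mean square.}
\]
By independence, the same holds with $W_b$ in place of $Y_b$.

Finally, $|q(x)-q(y)|\le\|x-y\|(\|x\|+\|y\|)$. By \eqref{trunc} and the Cauchy--Schwarz inequality, both $KQ/B$ and $B^{-1}\sum_bq(\G_b)$ are within $C\sqrt{\epsilon_n}+o(1)$, in mean, of the number $B^{-1}\sum_b\E q(W_b)$. Let $T\to\infty$ and then $n\to\infty$. This gives $\E|R_T|\to0$ for $R_T=KQ/B-B^{-1}\sum_bq(\G_b)$. For $q=\|\cdot\|^2$ the number is $B^{-1}\sum_b(\tr f_{u_b,\lambda_0})^2+O(1/L)$, which tends to the stated integral. \qed

\subsubsection*{Proof of Corollary \ref{clt}}

By \eqref{trunc}, it suffices to compare $(\Pi_nY_{b_i})_{i\le m}$ with $(\Pi_nW_{b_i})_{i\le m}$ for fixed $n$. Any sequence of choices of $T$ and of the blocks has a subsequence along which the covariance matrix of the real coordinates of the second vector converges. By \eqref{match}, that of the first vector has the same limit. Both vectors are centered, and their cumulants of order three or more tend to zero by Lemma \ref{higher}. By the method of moments, they converge in law to the same Gaussian vector. \qed

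\subsubsection*{Proof of Theorem \ref{alt}}

Neither \eqref{mean} nor \eqref{match} uses $H_0$. The latter gives $\E\|D_b-\E D_b\|^2=O(1/K)$. By \eqref{taper}, $|p^b_{t+h,t}-p^b_{tt}|\le C|h|\theta^2$. Since $\sum_h|h|\,\|r_u(h)\|\le C$, formula \eqref{mean} yields
\[
\E\widehat f_{b,\omega}=\frac1K\sum_{t\in I_b}p^b_{tt}f_{t/T,\omega}+O(\theta)=f_{u_b,\omega}+o(1),
\]
because the numbers $p^b_{tt}/K$ are nonnegative and sum to one. By continuity of $f$,
\[
\E D_b=g_{u_b,\omega_0+\delta}-\frac1\delta\int_{\omega_0}^{\omega_0+\delta}g_{u_b,\omega}\,d\omega+o(1).
\]
So $Q/B$ differs by $o(1)$, in mean, from a Riemann sum for the stated integral. \qed

\end{document}
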